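# How Sharply Can the Accuracy-Fairness Pareto Frontier Decline? Tight Bounds for Smooth Networks, ReLU Networks and Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Cheng, Liu and Du (2023) asked when the accuracy-fairness Pareto frontier (FairFrontier) is continuous, and when an arbitrarily small gain in fairness forces a sharp decline in accuracy. We determine how large this decline can be for the main families of deterministic classifiers, under equalized odds and with $d$-dimensional features that have a density. At any fixed unfairness level $\varepsilon\in(0,1)$, we prove the following. (1) For every smooth architecture whose features have rank at least two, the worst-case decline on balanced data is exactly $(1-\varepsilon)/2$, a fall from Bayes-optimal accuracy to chance. This holds at every width and depth. (2) For ReLU networks of any depth with $k$ first-layer neurons, it is $O(k^{-1/d})$, which is tight for one hidden layer. (3) For decision trees with $k$ leaves, it is $\Theta(1/k)$ in every dimension. (4) No nontrivial tame model of finite size avoids sharp declines, but in standard trees and networks, twelve more leaves or units per layer recover all the accuracy lost in one.

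## 1 Introduction

A model that fails a fairness audit is usually retrained under a tighter constraint. This practice presumes that a slightly fairer model of nearly the same accuracy exists. Tang et al. (2023) questioned that presumption. They classified accuracy-fairness frontiers by their continuity and gave a Gaussian example in which accuracy suddenly falls by more than $0.2$. They associated such declines with features that encode the sensitive attribute only partially.

Their example restricts the decision regions to be connected, and some restriction is essential. If the features have a density and all classifiers are allowed, Lyapunov's convexity theorem makes the frontier concave, hence continuous at every positive unfairness level. A discontinuity must therefore come from the model class. This leads to our question: *for a given model, how much accuracy can an arbitrarily small gain in fairness cost?*

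One might expect the cost to vanish as the model grows, and to vanish fastest for smooth models. Both expectations are wrong.

| Model | Worst-case decline at fixed $\varepsilon$ |
|---|---|
| Decision trees with $k$ leaves | $\Theta(1/k)$ |
| ReLU networks with $k$ first-layer neurons | $O(k^{-1/d})$ at any depth; $\Theta(k^{-1/d})$ with one hidden layer |
| Smooth models of any size | exactly $(1-\varepsilon)/2$ |

The paper makes three contributions.

- **Characterizing FairFrontier for Smooth Models.** Every smooth architecture suffers the largest possible decline on some distribution. Nearly the same collapse occurs when the features determine the sensitive attribute.
- **Characterizing FairFrontier for ReLU Networks and Trees.** We prove distribution-free upper bounds that need no assumption on approximation error. We match them for trees and for one hidden layer.
- **Eliminating the Sharp Decline.** A constant number of additional leaves or units per layer suffices. Hence, on a fixed distribution, the declines at a given level are summable over all model sizes.

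## 2 Preliminary

**Notation.** The features are $X\in\mathbb R^d$, the sensitive attribute is $A\in\{0,1\}$, and the label is $Y\in\{0,1\}$. The law $P_{ay}$ of $X$ given $A=a,Y=y$ is always assumed to have a Lebesgue density. The distribution $P$ is *balanced* if each pair $(a,y)$ has probability $1/4$. A classifier is a measurable map $h:\mathbb R^d\to\{0,1\}$, and we write $\nu(h)=\int h\,d\nu$. A *model* $\mathcal H$ is a set of classifiers that contains both constants.

**Fairness and Accuracy Metrics.** We use ordinary accuracy, and the violation of equalized odds (Hardt et al., 2016) as normalized by Tang et al.:
$$Acc(h)=\mathbb P(h(X)=Y),\qquad F_U(h)=\tfrac12\sum_{y}|P_{1y}(h)-P_{0y}(h)|.$$

**FairFrontier.** The frontier of $\mathcal H$ is the nondecreasing function
$$V(\varepsilon)=\sup\{Acc(h):h\in\mathcal H,\ F_U(h)\le\varepsilon\}\in[\tfrac12,1].$$
Throughout, $\varepsilon\in(0,1)$. The *decline* and the *worst-case decline* at $\varepsilon$ are
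$$J(\mathcal H,P,\varepsilon)=V(\varepsilon+)-V(\varepsilon-),\qquad J^*(\mathcal H,\varepsilon)=\sup_{P\text{ balanced}}J(\mathcal H,P,\varepsilon).$$

**Tame Models.** "Definable" refers to a fixed o-minimal expansion of the real field. One such structure contains all semialgebraic maps, the exponential and the error function (Wilkie, 1999), and therefore every example in this paper. A model $\{h_\theta\}$ is *tame with $p$ parameters* if $(\theta,x)\mapsto h_\theta(x)$ is definable and $\theta$ ranges over a definable set of dimension at most $p$. Parameters are never assumed to be bounded.

## 3 Characterizing FairFrontier for Smooth Models

**Definition 1 (Smooth Model).** A smooth model consists of the classifiers $h_\theta(x)=\mathbf 1[f(\theta,x)>0]$, where
$$f(\theta,x)=c\cdot s(\omega,x)-b,\qquad \theta=(\omega,c,b)\in\mathbb R^W\times\mathbb R^w\times\mathbb R.$$
The feature map $s$ is real-analytic and definable, and its Jacobian in $x$ has rank at least two at some point $(\omega,x)$.

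For $d\ge2$, this includes linear and polynomial classifiers. It includes fully connected networks with hidden widths at least two and sigmoid, tanh, softplus, SiLU or GELU activations. The feature map may also contain residual connections, softmax attention, and layer normalization with a positive stabilizer.

**Theorem 1.** *Every smooth model satisfies $J^*(\mathcal H,\varepsilon)=(1-\varepsilon)/2$. More precisely, for every $\eta>0$ there is a balanced distribution with $C^\infty$ densities on which:*

1. *the model contains a Bayes-optimal classifier $h^*$, with $Acc(h^*)=1-\varepsilon/2$ and $F_U(h^*)=\varepsilon$;*
2. *every $h\in\mathcal H$ with $F_U(h)<\varepsilon$ has $Acc(h)\le1/2+\eta$.*

All our lower bounds use one geometric device. A classifier *cuts* an open ball if it takes each label on a subset of the ball of positive measure.

**Definition 2 (Lock).** Let $\delta\in(0,1]$. A $\delta$-lock for $\mathcal H$ consists of a classifier $h^*\in\mathcal H$, open balls $U_1,\dots,U_n$ cut by $h^*$, and open balls $B_0,B_1$ with $h^*=y$ on $B_y$. We require every $h\in\mathcal H$ that cuts more than $(1-\delta)n$ of the $U_i$ to be almost everywhere constant on each of $B_0$ and $B_1$. The lock is *strong* if these two constants always differ.

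**Lemma 1.** *If a tame model has a $\delta$-lock, then $J^*\ge(1-\varepsilon)\delta/4$. If the lock is strong, then $J^*\ge(1-\varepsilon)\delta/2$.*

**Lemma 2.** *For every smooth model there is an integer $D$ such that the model has a strong $(1-D/n)$-lock for every $n>D$.*

*Proof Sketch:* For Lemma 1, we place the predictive signal in the $U_i$ and the group difference in $B_0\cup B_1$. For Lemma 2, we show that a small piece of a generic decision boundary has as many degrees of freedom as the whole boundary. Only finitely many classifiers with generic parameters then pass through $D$ generic points. O-minimality makes this conclusion stable when the points are enlarged to balls. Full proofs of all results are in the Appendix.

The collapse persists when the features fully capture the sensitive attribute, which is the ideal setting of Tang et al., provided a single model serves both groups.

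**Corollary 1.** *For every smooth model and every $\eta>0$, there is a balanced distribution in which both $A$ and $Y$ are functions of $X$ and $J(\mathcal H,P,\varepsilon)\ge(1-3\varepsilon)/2-\eta$.*

## 4 Characterizing FairFrontier for ReLU Networks and Trees

### 4.1 The Existence of Sharp Declines

Smoothness is not needed for a discontinuity to exist.

**Theorem 2.** *Let $\mathcal H$ be tame with $p\ge1$ parameters, and suppose that some member is not almost everywhere constant. Then $J^*(\mathcal H,\varepsilon)\ge(1-\varepsilon)/(4p)$.*

### 4.2 The Size of Sharp Declines

Let $\mathcal T_k$ be the axis-parallel decision trees with at most $k$ leaves. Let $\mathcal R_k$ be the classifiers of a fully connected ReLU architecture with biases and $k$ neurons in its first hidden layer. The number and widths of the later layers are arbitrary. Positive constants $c_d,C_d$ depend only on $d$.

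**Theorem 3.** *For every distribution $P$, balanced or not, and every $k\ge2$,*
$$J(\mathcal T_k,P,\varepsilon)\le\frac{96}{\varepsilon k},\qquad J(\mathcal R_k,P,\varepsilon)\le\frac{C_d}{\varepsilon k^{1/d}}.$$
*Conversely, taking $\mathcal R_k$ to have one hidden layer,*
$$J^*(\mathcal T_k,\varepsilon)\ge\frac{1-\varepsilon}{4k},\qquad J^*(\mathcal R_k,\varepsilon)\ge\frac{c_d(1-\varepsilon)}{k^{1/d}}.$$

The upper bounds use a deterministic substitute for mixing with a constant classifier.

**Lemma 3.** *Let $\phi:\mathbb R^d\to\mathbb R$ be measurable with null level sets. For every classifier $h$, label $e$ and $t\in(0,1)$, there is a union $S$ of at most four intervals such that the classifier $h^S$, equal to $e$ on $\phi^{-1}(S)$ and to $h$ elsewhere, satisfies*
$$F_U(h^S)=(1-t)F_U(h),\qquad Acc(h^S)\ge Acc(h)-t.$$

*Proof Sketch of Theorem 3:* We prune a few units and reuse them to implement Lemma 3. Pruning a leaf affects mass $O(1/k)$, and pruning a first-layer ReLU neuron affects mass $O(k^{-1/d})$. For the ReLU lower bound, we build a network in which every infinitesimal change of parameters, other than rescaling, moves a fraction $\Omega(k^{-1/d})$ of a chosen set of boundary points.

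## 5 Beyond FairFrontier: Eliminating the Sharp Decline

The distribution in Theorem 1 depends on the architecture. The next result shows that it must.

**Theorem 4.** *Let $\mathcal H_k$ be one of the following: $\mathcal T_k$; $\mathcal R_k$ with fixed later widths; or the fully connected networks of fixed depth and width $k$ with sigmoid, tanh, softplus, SiLU or GELU activation. For every distribution $P$, their frontiers $V_k$ satisfy*
$$V_{k+12}(\varepsilon-)\ge V_k(\varepsilon+),\qquad\text{and hence}\qquad\sum_{k\ge1}J(\mathcal H_k,P,\varepsilon)\le6.$$

Thus, on a given distribution and at a given level, at most $6/\gamma$ model sizes have a decline of $\gamma$ or more.

## 6 Numerical Examples

### 6.1 Example 1. Collapse for Linear Classifiers

**Setting:** In the plane, let $U_i$ be the disc of radius $10^{-3}$ about $(i,0)$, for $i=1,\dots,100$. Let $B_1$ and $B_0$ be the discs of radius $1/2$ about $(0,1)$ and $(0,-1)$, and let $h^*=\mathbf 1[x_2>0]$.

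A line that meets two of the $U_i$ has slope at most $0.0021$ in absolute value. It satisfies $|x_2|<0.22$ wherever $|x_1|\le1/2$, so it separates $B_0$ from $B_1$. This is a strong $0.99$-lock. With $\varepsilon=0.1$, distribution (1) in the Appendix gives $h^*$ accuracy $0.95$. Every strictly fairer linear classifier has accuracy at most $0.5045$.

### 6.2 Example 2. The Rank Condition

**Setting:** Consider polynomial classifiers of degree at most $k-1$, where $k\ge2$.

On the line they coincide with $\mathcal T_k$ up to null sets, so their worst-case decline is $\Theta(1/k)$. In the plane it is $(1-\varepsilon)/2$. The rank condition in Definition 1 therefore cannot be dropped.

## 7 Related Work

**Unrestricted Frontiers.** Menon and Williamson (2018), Liang et al. (2021) and Wilms and Heitz (2026) describe frontiers over all decision rules. There, convexity comes from randomization or from atomlessness (Dvoretzky et al., 1951). Hou and Zhang (2024) show that group-blind Lagrange multipliers can have order $1/\varepsilon$, so a continuous frontier can still be steep near zero. Favier and Calders (2024) connect fair classification to cake cutting. Lemma 3 is a direct application of the cake-cutting theorem of Stromquist and Woodall (1985).

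**Parametric Models.** Chamon et al. (2023) and Elenter et al. (2024) control nonconvex constrained learning through the error with which a model approximates a richer class. Theorem 3 needs no such approximation, although it bounds jumps rather than the whole duality gap.

**Rigidity and Pruning.** O-minimal dimension counts for classifiers appear in Sontag (1997). Finitely many function values can identify analytic networks (Amir et al., 2023; Grohs and Trödler, 2026), and Xia and Xu (2025) contrast this with ReLU networks. Lemma 2 must work with approximate boundary locations in place of function values. Its key step is an analytic analogue of Bertini's irreducibility theorem, proved with Kronecker's rationality criterion. Removing linearly dependent, simultaneously active ReLU units is an idea from lossless compression (Serra et al., 2020).

The closest work is Tang et al. (2023), from which we take the question. We know of no earlier bounds on the discontinuities of the frontier in terms of architecture and size.

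## 8 Conclusions and Future Work

The worst-case decline has order $1/k$ for trees and $k^{-1/d}$ for shallow ReLU networks, and it is maximal for smooth models of every size. Our hard distributions concentrate near a decision boundary, so it would be useful to have quantitative versions under bounds on the densities. We have not determined the dependence on $\varepsilon$ in Theorem 3. For deep ReLU networks, the exact order between $1/p$ and $k^{-1/d}$ also remains open.

## A Appendix

### A.1 Tools

We use Sard's theorem, uniform convergence for VC classes, and the fact that a nonzero analytic function on a connected open set has a null zero set. We also use the following results.

**(T1) O-minimality** (van den Dries, 1998, Chapters 3–4). Sets described by first-order formulas in definable data are definable. A definable subset of $\mathbb R^n$ is null iff it has empty interior iff its dimension is below $n$. Closure preserves dimension, and projection does not increase it. A family with a $p$-dimensional base and fibers of dimension at most $e$ has dimension at most $p+e$.

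Finitely many definable subsets of $\mathbb R^n\times\mathbb R^p$ admit a compatible finite partition into cells, whose projections partition $\mathbb R^n$ into cells. Every cell is open or null. Over its projection, a cell has connected fibers and a continuous section.

**(T2) Proportional sets** (Stromquist and Woodall, 1985). Given $n$ finite atomless measures on $\mathbb R$ and $t\in[0,1]$, some union of at most $n$ intervals carries exactly the fraction $t$ of each measure.

**(T3) Packing** (Haussler, 1995; Matoušek, 1999, Section 5.3). Let $\nu$ be a probability measure on $\mathbb R^d$ and let $0<\delta\le1$. A family of halfspaces whose pairwise symmetric differences have $\nu$-mass greater than $\delta$ has at most $C_d\delta^{-d}$ members. The usual statement, for finite point sets, gives this one by sampling.

**Lemma 4.** *Let $g$ be analytic near $0\in\mathbb R^N$, and fix $e$. Suppose that on each of infinitely many linear hyperplanes, $g$ agrees near $0$ with a ratio of polynomials of degree at most $e$ whose denominator is nonzero at $0$. Then $Qg$ is a polynomial for some polynomial $Q\ne0$.*

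*Proof.* Write $g=\sum_ng_n$ with $g_n$ homogeneous of degree $n$, and consider the matrix $(g_{n-j}(y))_{n>e,\,0\le j\le e}$. For $y$ in one of the hyperplanes, multiply $g(\tau y)$ by its denominator and compare coefficients of $\tau^n$. This shows that the columns are dependent. Each maximal minor thus vanishes on infinitely many hyperplanes, so it is the zero polynomial.

Hence there are polynomials $q_j$, not all zero, with $\sum_jq_jg_{n-j}=0$ for all $n>e$. Replace each $q_j$ by its homogeneous part of degree $e_0+j$, choosing the integer $e_0$ so that some part is nonzero. The relations still hold. For $Q=\sum_jq_j\ne0$, they say that $Qg$ has no terms of degree above $e_0+e$. ∎

### A.2 Proofs

#### A.2.1 Proof of Lemma 1

Let $N_y$ be the average over $i$ of smooth probability densities supported in $U_i\cap\operatorname{int}\{h^*=y\}$. These sets are nonempty by (T1). Let $M_y$ be a smooth probability density supported in $B_y$. For $u,v\ge0$ with $u+v=1-\varepsilon$, define a balanced distribution by
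$$P_{0y}=uN_y+(v+\varepsilon)M_y,\qquad P_{1y}=uN_y+vM_y+\varepsilon M_{1-y}.\tag{1}$$
Put $\alpha=N_1(h)-N_0(h)$ and $\beta=M_1(h)-M_0(h)$. Then
$$F_U(h)=\varepsilon|\beta|,\qquad Acc(h)=\tfrac12+\tfrac12(u\alpha+v\beta).$$
For $h^*$ we have $\alpha=\beta=1$. So $h^*$ is Bayes-optimal, with accuracy $1-\varepsilon/2$ and unfairness $\varepsilon$.

Now let $h\in\mathcal H$ have $F_U(h)<\varepsilon$. If $h$ cuts at most $(1-\delta)n$ of the $U_i$, then $\alpha\le1-\delta$. Otherwise $\beta$ is an integer with $|\beta|<1$, so $\beta=0$. In either case $Acc(h)\le Acc(h^*)-\min(u\delta,v)/2$. Taking $v=\delta u$ gives the first bound. For a strong lock the second case is impossible, and we take $v=0$. ∎

#### A.2.2 Proof of Lemma 2

Let $p=W+w+1$, let $Z_\theta=\{x:f(\theta,x)=0\}$, and let $G=\nabla_\theta f$, viewed as a row vector.

Near a zero of $f$ with $\nabla_xf\ne0$, the implicit function theorem gives a *chart*. This consists of open balls $O\subset\mathbb R^p$ and $U\subset\mathbb R^{d-1}$ and an analytic map $\gamma:O\times U\to\mathbb R^d$. For $\theta\in O$, the map $\gamma(\theta,\cdot)$ parametrizes, as a graph, the part $\Gamma_\theta$ of $Z_\theta$ in a fixed open set. After permuting coordinates, $\partial_df\ne0$ there. Set
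$$L(\theta)=\operatorname{span}\{G(\theta,x):x\in\Gamma_\theta\}.$$
Let $D$ be the largest value of $\dim L(\theta)$ over all charts and parameters. Since $\partial_bf=-1$, we have $D\ge1$.

**Step 1: For almost every $\theta$, the vectors $G(\theta,x)$ with $x\in Z_\theta$ span at most $D$ dimensions.**

By analyticity, for almost every $\omega$ the map $s=s(\omega,\cdot)$ has rank at least two on a nonempty open set. Fix such an $\omega$ and write $a=(c,b)$. Take a chart inside that open set; one exists for a suitable $a$.

Let $\rho\le D$ be the maximum of $\dim L(a)$ in this chart, attained at $a^*$. Permute the columns of $G$ so that, for $a$ near $a^*$, the space $L(a)$ is the row space of $(I_\rho\mid\Lambda(a))$ with $\Lambda$ analytic. We show that $\Lambda$ is rational.

The operators $X_i=\partial_i-(\partial_if/\partial_df)\partial_d$, for $i<d$, differentiate along $\Gamma_a$. By analyticity, the iterated derivatives $X^\alpha G(a,x)$ at any single point $x\in\Gamma_a$ span $L(a)$. Choose $\rho$ of them that form a basis at some $(a^*,x^*)$. They remain a basis at nearby $(a,x)$ with $x\in\Gamma_a$.

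Both $f$ and $G$ are affine in $a$. So for fixed $x$, these basis vectors are rational in $a$, with degrees bounded independently of $x$. Take $x\in\Gamma_{a^*}$ near $x^*$. By Cramer's rule, the restriction of $\Lambda$ to the hyperplane
$$\Pi_x=\{(c,b):c\cdot s(x)=b\}\ni a^*$$
is rational near $a^*$, of uniformly bounded degree, with denominator nonzero at $a^*$. Since $s$ has rank at least two, it is not locally constant on the hypersurface $\Gamma_{a^*}$. There are therefore infinitely many distinct hyperplanes $\Pi_x$. Applying Lemma 4 to each entry gives a polynomial $Q\ne0$ such that
$$\Xi(a)=Q(a)\begin{pmatrix}-\Lambda(a)\\ I_{p-\rho}\end{pmatrix}$$
is a polynomial matrix. It is now defined for all $a$, and has rank $p-\rho$ wherever $Q(a)\ne0$.

Substitute $a=(c,c\cdot s(x))$ into $G(a,x)\Xi(a)$. The result is analytic in $(c,x)\in\mathbb R^w\times\mathbb R^d$ and vanishes on an open set, so it vanishes everywhere. Whenever $Q(a)\ne0$, the vectors $G(a,x)$ over the *entire* zero set thus span at most $\rho$ dimensions. Fubini's theorem completes the step.

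**Step 2: Classifiers through $D$ generic points form finitely many continuous families.**

Let $\Theta_0$ be the interior of the set of $\theta$ that satisfy Step 1 and have $\nabla_xf\ne0$ on $Z_\theta$. The second condition holds almost everywhere, by Sard's theorem applied to $x\mapsto c\cdot s(\omega,x)$. Both conditions are definable, so $\Theta_0$ is definable and has full measure.

Consider the manifold
$$\mathcal M=\{(\mathbf x,\theta)\in(\mathbb R^d)^D\times\Theta_0:\ f(\theta,x_i)=0\text{ for all }i\}.$$
Its projection to $\mathbf x$ is a submersion exactly where the $D$ vectors $G(\theta,x_i)$ are independent. The critical values form a definable null set.

Let $\mathbf x$ be a regular value, and let $\theta(t)$ be a smooth path in its fiber. The velocity $\theta'(t)$ is orthogonal to the $D$ independent vectors $G(\theta(t),x_i)$. By Step 1, it is orthogonal to $G(\theta(t),x)$ for every $x\in Z_{\theta(t)}$. So $g(t,x)=f(\theta(t),x)$ satisfies $\partial_tg=0$ on the regular hypersurface $\{g=0\}$. Hence $\partial_tg=\psi g$ for a smooth function $\psi$, and the sign of $g(t,x)$ does not depend on $t$. The function $\operatorname{sign}f(\theta,\cdot)$ is therefore the same throughout each component of the fiber.

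Apply cell decomposition, compatibly with $\mathcal M$ and the critical values. We obtain finitely many open cells $C\subset(\mathbb R^d)^D$ whose union has full measure. For each $C$, we obtain finitely many continuous sections $\vartheta:C\to\Theta_0$ with this property:

> (∗) If $\mathbf x\in C$ and $(\mathbf x,\theta)\in\mathcal M$, then $\operatorname{sign}f(\theta,\cdot)=\operatorname{sign}f(\vartheta(\mathbf x),\cdot)$ for one of these sections $\vartheta$.

**Step 3: Choosing the lock.**

Take a chart that attains $D$. Draw $\theta^*\in O$ and $u_1,\dots,u_n\in U$ independently and uniformly. Put $x_i=\gamma(\theta^*,u_i)$ and $\Gamma=\Gamma_{\theta^*}$.

For each set $I$ of $D$ indices, the analytic map $(\theta^*,u_I)\mapsto x_I$ is a submersion somewhere, by the choice of chart, and hence almost everywhere. So $x_I$ almost surely lies in one of the cells $C$.

Call the finitely many parameters $\vartheta(x_I)$ *candidates*. Given $\theta^*$ and $u_I$, the function $f(\vartheta(x_I),\cdot)$ vanishes either on all of $\Gamma$ or on a null subset of $\Gamma$. Almost surely, then, each candidate is of one of two types:

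- (i) its function vanishes on $\Gamma$;
- (ii) its function is nonzero at every $x_i$ with $i\notin I$.

Fix such an outcome, and fix $z\in\Gamma$. For $\theta^*$ and for each candidate of type (i), the gradient $\nabla_xf$ at $z$ is nonzero and normal to $\Gamma$. Choose two points close to $z$ on opposite sides of $\Gamma$ along the normal, and small balls $B_0,B_1$ around them. Each of these finitely many functions is then positive on the closure of one ball and negative on the closure of the other. The same holds for all parameters in a neighborhood $O'$ of this finite set. Label the balls so that $h^*=h_{\theta^*}$ equals $y$ on $B_y$.

Finally, choose balls $U_i$ about the $x_i$ so small that the following hold for every $I$ and every $\mathbf x\in\prod_{i\in I}U_i$:

- $\mathbf x$ lies in the cell of $x_I$;
- if $\vartheta(x_I)$ has type (i), then $\vartheta(\mathbf x)\in O'$;
- if $\vartheta(x_I)$ has type (ii), then $f(\vartheta(\mathbf x),\cdot)$ has no zero in any $U_i$ with $i\notin I$.

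This is possible by continuity. The classifier $h^*$ cuts every $U_i$.

**Step 4: Verification.**

Suppose that $h_\theta$ cuts $D+1$ of the balls. Its zero set is null, so $f(\theta,\cdot)$ takes both strict signs in each of them. Every $\theta'\in\Theta_0$ near $\theta$ therefore has a zero in each.

Apply (∗) to $D$ of these zeros. The remaining zero rules out type (ii), so $f(\theta',\cdot)$ has opposite constant signs on $B_0$ and $B_1$. Let $\theta'\to\theta$ along a sequence on which these signs are fixed. Then $f(\theta,\cdot)$ is nonnegative on one ball and nonpositive on the other. Since its zero set is null, the lock is strong. ∎

#### A.2.3 Proof of Theorem 1 and Corollary 1

Lemma 2 and distribution (1), with $v=0$ and $n$ large, give both numbered claims of Theorem 1.

For the upper bound, each gap in $F_U$ is at most the sum of the two corresponding error rates. On balanced data this gives $F_U\le2(1-Acc)$. Hence $V(\varepsilon+)\le\max\{V(\varepsilon-),1-\varepsilon/2\}$. Since $V(\varepsilon-)\ge1/2$, we get $J^*\le(1-\varepsilon)/2$.

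For Corollary 1, take $D/n\le\eta$. Choose further densities $M'_y$ supported in $B_y$, and arrange that all of $N_y,M_y,M'_y$ have disjoint supports. Set
$$P_{0y}=M_y,\qquad P_{1y}=(1-\varepsilon)N_y+\varepsilon M'_{1-y}.$$
Then $X$ determines $(A,Y)$. Again $h^*$ has accuracy $1-\varepsilon/2$ and unfairness $\varepsilon$.

A classifier with opposite constant labels on $B_0$ and $B_1$ has both gaps at least $\varepsilon$. So any $h\in\mathcal H$ with $F_U(h)<\varepsilon$ cuts at most $D$ of the $U_i$. This gives $P_{11}(h)-P_{10}(h)\le\eta+\varepsilon$. The fairness constraint then gives $P_{01}(h)-P_{00}(h)\le\eta+3\varepsilon$. Therefore $Acc(h)\le1/2+\varepsilon+\eta/2$. ∎

#### A.2.4 Proof of Theorem 2

Let $\partial h$ be the intersection of the closures of $\operatorname{int}\{h=0\}$ and $\operatorname{int}\{h=1\}$. By (T1), these closures cover $\mathbb R^d$, and $\dim\partial h\le d-1$. By connectedness, $h$ cuts an open ball iff the ball meets $\partial h$. Define
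$$\Sigma_n=\bigcup_{h\in\mathcal H}(\partial h)^n\subset(\mathbb R^d)^n.$$
Its dimension is at most $p+n(d-1)$, so $\Sigma_n$ is null for $n>p$.

Let $D\ge0$ be any integer with $\Sigma_{D+1}$ null. Call $\mathbf x\in(\mathbb R^d)^D$ *good* if the set $E(\mathbf x)=\{z:(\mathbf x,z)\in\overline{\Sigma_{D+1}}\}$ is null. By (T1) and Fubini's theorem, almost every $\mathbf x$ is good.

**Lemma 5.** *Let $x_1,\dots,x_n\in\partial h^*$, where $h^*\in\mathcal H$. If every set of more than $(1-\delta)n$ indices contains a $D$-set $I$ with $x_I$ good, then $\mathcal H$ has a $\delta$-lock.*

*Proof.* Choose $z_y\in\operatorname{int}\{h^*=y\}$ outside $E(x_I)$ for every good $x_I$. Take balls $U_i\ni x_i$ and $B_y\ni z_y$, with $h^*=y$ on $B_y$, so small that $\prod_{i\in I}U_i\times B_y$ misses $\Sigma_{D+1}$ for all these $I$. A classifier in $\mathcal H$ that cuts every $U_i$ with $i\in I$ then cuts neither $B_0$ nor $B_1$. ∎

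Now let $D\le p$ be the largest integer with $\Sigma_D$ not null, taking $D=0$ if there is none. If $D\ge1$, a good tuple in $\Sigma_D$ gives a $(1/D)$-lock. If $D=0$, the empty tuple is good, and any boundary point of a member of $\mathcal H$ gives a $1$-lock. Lemma 1 finishes the proof. ∎

#### A.2.5 Proof of Lemma 3 and the Upper Bounds in Theorem 3

Restrict the four laws $P_{ay}$ to $\{h\ne e\}$, push them forward by $\phi$, and apply (T2). This gives $P_{ay}(h^S)=(1-t)P_{ay}(h)+te$ for all $a,y$, which proves Lemma 3.

**Step 1: Implementing $h^S$.** For a tree, number the leaves and put $\phi(x)=i+1/(1+\exp(-x_1))$ on leaf $i$. Each endpoint of $S$ needs at most one new split. So $h^S$ needs at most eight more leaves.

For a ReLU network, put $\phi(x)=x_1$. Twelve first-layer neurons, three per interval, suffice to form a function $\psi(x_1)\ge0$ that is positive exactly on the interiors of the intervals.

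- With one hidden layer, take $e=0$ and subtract $K\psi$ from the output.
- With more layers, let $e$ be the label produced when the second hidden layer is zero. Subtract $K\psi$ from every preactivation of that layer.

In both cases the classifier converges to $h^S$ almost everywhere as $K\to\infty$.

**Step 2: Pruning.** We may assume that $k$ is large, since otherwise the bounds exceed $1/2$. Let $\bar P=\frac14\sum_{a,y}P_{ay}$.

In a tree, delete the leaf of least $\bar P$-mass and replace its parent by its sibling subtree. Predictions change only on that leaf. Repeat until at most $k-8$ leaves remain. For $k\ge14$, the affected mass is at most $8/(k-7)\le16/k$.

In a ReLU network, consider the active halfspaces $\{\ell_j>0\}$ of at least $k/2$ first-layer neurons. Take a maximal $\delta$-separated subfamily, with $\delta$ a sufficiently large multiple of $k^{-1/d}$. By (T3) and the pigeonhole principle, some $d+2$ active halfspaces lie within $\bar P$-distance $\delta$ of a common halfspace. Their affine functions are linearly dependent, say $\ell_0=\sum_{j=1}^{d+1}a_j\ell_j$.

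Outside a set of mass $(d+2)\delta$, these neurons are all active or all inactive. There,
$$\operatorname{ReLU}(\ell_0)=\sum_ja_j\operatorname{ReLU}(\ell_j).$$
So we can free neuron $0$ by transferring its outgoing weights to the others. Twelve repetitions affect mass at most $C_dk^{-1/d}$.

**Step 3: Conclusion.** Let $\mu$ be the mass bound from Step 2. Pruning costs at most $4\mu$ in accuracy and adds at most $2\mu$ to unfairness. Put $t=2\mu/\varepsilon$, which we may assume is below $1$. Then
$$(1-t)(\varepsilon+2\mu)=\varepsilon(1-t^2)<\varepsilon.$$
So for some $\varepsilon'>\varepsilon$, pruning followed by Step 1 turns every classifier with $F_U\le\varepsilon'$ into one of the same size with $F_U<\varepsilon$. The accuracy loss is at most $4\mu+t$, up to an arbitrarily small error. Hence $J\le6\mu/\varepsilon$. ∎

#### A.2.6 Proof of the Lower Bounds in Theorem 3

Trees have at most $k-1$ real parameters, so their bound follows from Theorem 2. The same theorem covers ReLU networks when $d=1$, or when $k$ is bounded in terms of $d$. Assume from now on that $d\ge2$ and $k$ is large.

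Write a network as a signed sum of $k$ ReLUs of affine functions, minus a bias $b$. Positive rescaling preserves the classifier. The model is therefore tame with $D=k(d+1)$ parameters, and $\Sigma_{D+1}$ is null.

**Step 1: The configuration.** Let $q=\lceil k^{1/d}\rceil$, and let $r$ be a prime with $q<r\le2q$. Choose $\mathcal N\subset\{1,\dots,q\}^d$ of size $m=k-r+1\ge c_dq^d$. For $j=(j_0,\dots,j_{d-1})\in\mathcal N$, set
$$H_j=\frac{j_0+j_1x_1+\dots+j_{d-1}x_{d-1}}q,\qquad \ell_j=x_d-H_j.$$
Put $t_i=(i-\frac12)/r$. For $1\le i\le r-1$, *strip* $i$ is $\{t_i<x_1<t_{i+1}\}$, and *wall* $i$ is $\{i/r\}\times[0,1]^{d-2}\times[-1,d+1]$. Let $\nu$ be the uniform probability measure on the union of the walls.

Consider data $v=(\chi_i,\kappa_i,\lambda_j)\in\mathbb R^D$. Here each $\chi_i$ is affine in $x_2,\dots,x_d$, each $\kappa_i$ is real, and each $\lambda_j$ is affine in $x$. On strip $i$, define
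$$g_v=\chi_i+\sum_{j\in\mathcal N}(\lambda_j+\kappa_i\ell_j)\mathbf 1[\ell_j>0].$$
The choice $v_0=(0,1,-\ell_j)$ gives $g_{v_0}=0$.

**Step 2: If $v\notin\mathbb Rv_0$, then $\nu\{g_v\ne0\}\ge c_d/q$.**

Let $T_i$ be the set of $j$ for which $\lambda_j+\kappa_i\ell_j$ is not identically zero on wall $i$. Choose $i$ and $y=(x_2,\dots,x_{d-1})$ uniformly, and let $0<\tau\le1$. Say that $j$ and $j'$ *collide* if $|H_j-H_{j'}|<2\tau$ at $(i/r,y)$. Call $j\in T_i$ *isolated* if it collides with no other member of $T_i$.

For an isolated $j$, consider the vertical segments of length $\tau$ just above and just below height $H_j$. On them, $g_v$ is given by two different affine functions of the wall, so at least one of these functions is nonzero. The segments for distinct isolated indices are disjoint, and a nonzero affine function vanishes only on a null subset of the wall. Hence
$$\nu\{g_v\ne0\}\ge\frac{\tau}{d+2}\,\mathbb E[\#\text{ isolated indices}].\tag{2}$$

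Write $j-j'=(n_0,n_1,n')\ne0$, so that
$$q(H_j-H_{j'})=n_0+n_1i/r+n'\cdot y.\tag{3}$$
If $n'\ne0$, this is uniform modulo $1$ for each $i$. If $n'=0$, it is a nonzero multiple of $1/r$, because $r$ is prime and $|n_1|<r$.

*Case 1: $|T_i|\ge m/2$ for some $i$.* Condition on this wall and take $\tau=(2q)^{-d}/4$. Since $2\tau q<1/r$, pairs with $n'=0$ never collide. For each $(n_1,n')$ with $n'\ne0$, the probability of a collision for some $n_0$ is at most $4\tau q$. A given $j$ therefore collides with probability at most $4\tau q(2q)^{d-1}=1/2$. The expectation in (2) is at least $m/(4r)$, which proves the claim.

*Case 2: $|T_i|<m/2$ for every $i$.* For any $i,i'$ there is some $j\notin T_i\cup T_{i'}$. The $x_d$-coefficient of $\lambda_j$ then equals both $-\kappa_i$ and $-\kappa_{i'}$. After subtracting a multiple of $v_0$, we may thus assume that every $\kappa_i$ is zero.

Let $T=\{j:\lambda_j\ne0\}$. If $T$ is empty, then some $\chi_i\ne0$, and $\nu\{g_v\ne0\}\ge1/r$.

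Otherwise $T_i\subset T$ for all $i$, and each $j\in T$ is missing from at most one $T_i$. Take $\tau=1/(32q|T|)$. Each pair collides with probability at most $8\tau q$:

- If $n'\ne0$, the probability is at most $4\tau q$.
- If $n'=0$ and $n_1=0$, it is zero.
- If $n'=0$ and $n_1\ne0$, the values (3) for different $i$ are distinct nonzero multiples of $1/r$. At most $4\tau qr$ of them lie in $(-2\tau q,2\tau q)$.

So each $j\in T$ belongs to $T_i$ and is isolated with probability at least $1-\frac1{r-1}-\frac14\ge\frac14$. Now (2) gives $\nu\{g_v\ne0\}\ge1/(128(d+2)q)$.

**Step 3: A finite sample.** Write $g_v(x)=v\cdot\Phi(x)$. The sets $\{v\cdot\Phi=0\}$ form a VC class. By uniform convergence, there are wall points $w_1,\dots,w_n$, off all hyperplanes $\{\ell_j=0\}$, such that each $g_v$ with $v\notin\mathbb Rv_0$ is nonzero on at least $\delta n$ of them. Here $c_d/q\le\delta\le1$. Consequently, any subfamily of more than $(1-\delta)n$ of the vectors $\Phi(w_l)$ has rank $D-1$.

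**Step 4: The network.** Choose signs $\sigma_i$, and positive multiples $\varphi_i$ of $x_1-t_i$, so that
$$z=\sum_{i=1}^{r-1}\sigma_i\operatorname{ReLU}(\varphi_i)-1$$
equals $(-1)^i$ at $x_1=t_i$ for $1\le i\le r$. On strip $i$, the function $z$ is affine and nonconstant, and it vanishes on the wall. Put
$$f=z+\eta R,\qquad R=\sum_{j\in\mathcal N}\operatorname{ReLU}(\ell_j).$$
This network has exactly $k$ neurons. For small $\eta>0$, each $w_l$ can be moved in the $x_1$-direction to a regular zero $w_l^\eta$ of $f$, away from all kinks, with $w_l^\eta\to w_l$ as $\eta\to0$.

Vary the parameters $\varphi_i$, $\eta\ell_j$ and $b$ at rates $\dot\varphi_i$, $\lambda_j$ and $\dot b$. On strip $i$, the derivative of $f$ is
$$A_i+\sum_j\lambda_j\mathbf 1[\ell_j>0],\qquad A_i=\sum_{i'\le i}\sigma_{i'}\dot\varphi_{i'}-\dot b.$$
The affine functions $A_i$ can be prescribed freely. Take $A_i=\chi_i-\kappa_iz/\eta$ on strip $i$. At a zero of $f$ we have $-z/\eta=R$, so the derivative there equals $g_v$. By Step 3 and continuity of $\Phi$ at the $w_l$, for small $\eta$ any subfamily of more than $(1-\delta)n$ of the gradients $\nabla_\theta f(w_l^\eta)$ has rank at least $D-1$.

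For small $\eta$ there is also a regular zero $w^\circ=(0,\dots,0,x_d)$, away from all kinks, where $z=-1$ and $\eta R=1$. Consider the direction $\dot b=1$, $\dot\varphi_1=\sigma_1$, with all other rates zero. Its derivative is $0$ on every strip and $-1$ at $w^\circ$. So adding $w^\circ$ raises the rank to at least $D$.

List the points $w_l^\eta$ together with $n$ copies of $w^\circ$. Any more than $(1-\delta/2)2n$ of these $2n$ points include a $D$-set $I$ with independent parameter gradients.

**Step 5: The lock.** Near this configuration, the tuples consisting of a parameter and $2n$ of its zeros form a smooth manifold. For each set $I$ above, the projection to the zeros indexed by $I$ is a submersion. At almost every nearby configuration, all these $D$-tuples are therefore good. Lemma 5 gives a $(\delta/2)$-lock, and Lemma 1 gives $J^*\ge c_d(1-\varepsilon)k^{-1/d}$. ∎

#### A.2.7 Proof of Theorem 4

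We first show that for $h\in\mathcal H_k$, the classifier $h^S$ of Lemma 3, with suitable $\phi$ and $e$, is a limit in $\bar P$-measure of members of $\mathcal H_{k+12}$. For trees and ReLU networks, this is Step 1 of A.2.5.

For a smooth network with output $f$, take $\phi=x_1$ and $e=0$. We may assume that $f\not\equiv0$, so $f\ne0$ almost everywhere. Add twelve neurons to the first hidden layer and one to each later hidden layer.

- For softplus, SiLU and GELU, $\sigma(Mu)/M\to\operatorname{ReLU}(u)$ uniformly as $M\to\infty$. The new neurons can therefore compute functions $\psi_M\to\psi$, with $\psi$ as in A.2.5.
- For sigmoid and tanh, rescaled activations converge to step functions. The new neurons can compute $\psi_M\to\psi=\mathbf 1[x_1\in S]$ almost everywhere.

In both cases, $\mathbf 1[f-K\psi_M>0]$ approximates $h^S$ when first $K$ and then $M$ is taken large.

Given $t\in(0,1)$, choose $h\in\mathcal H_k$ with $(1-t)F_U(h)<\varepsilon$ and $Acc(h)\ge V_k(\varepsilon+)-t$. Lemma 3 and the approximation above give $V_{k+12}(\varepsilon-)\ge V_k(\varepsilon+)-2t$. Letting $t\to0$ proves the first claim.

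It follows that $J(\mathcal H_k,P,\varepsilon)\le V_{k+12}(\varepsilon-)-V_k(\varepsilon-)$. The sum telescopes within each of the twelve residue classes of $k$, and each class contributes at most $1/2$. ∎
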